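# A Short Proof of Consistency of Bayesian Inference with Mixtures of Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof of the two consistency theorems of Ge and Jiang (2006a) for Bayesian mixtures of logistic regression experts. One theorem lets the number of experts grow with the sample size, and the other places a prior on it. Both follow from a lower bound on the marginal likelihood in terms of a single parameter value. Using this bound twice controls the posterior density pointwise, and a Gaussian integral finishes the argument. The proof uses no sieve, entropy bound, test or partition of the model, and it quotes no consistency or approximation theorem. It also weakens the hypotheses: the true log-odds need only be continuous, and the number of experts may tend to infinity at any rate $o(n)$ or have an ordinary Poisson prior. A short addition covers the geometric prior.

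## 1 Introduction

A mixture of experts (Jacobs, Jordan, Nowlan and Hinton 1991) averages simple regression models with weights that depend on the predictor. Ge and Jiang (2006a) studied logistic experts with independent normal priors. They showed that the posterior concentrates near any smooth true relation if the number of experts grows slowly enough, or if its prior has a thin enough tail. Ge and Jiang (2006b) treated multiclass responses.

The proof of Ge and Jiang (2006a) truncates the parameter space and checks a tail condition, a bracketing entropy condition and a prior mass condition. It then relies on two substantial outside results: the consistency theorem of Lee (2000), which rests on empirical process bounds for likelihood ratios, and the approximation theorem of Jiang and Tanner (1999).

The simplest general alternative known to us, and the work closest to ours, is Theorem 4 of Walker (2004). It assumes a fixed prior with the truth in its Kullback–Leibler support, and a partition into cells of small Hellinger diameter whose prior masses have summable square roots. Its proof follows the predictive density within each cell and bounds the denominator of Bayes' formula by a separate asymptotic argument. To use it here, one would have to construct the partition, sum over its cells, verify the support condition, and extend the theorem to priors that change with $n$.

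More recent work addresses other settings. The density estimation theorems of Bariletto, Nguyen, Ho and Rinaldo (2026) concern a bounded number of Gaussian experts and a truth inside the model. Bariletto and Walker (2026) treat Gaussian location mixtures by strengthening weak consistency on a sieve selected by the posterior.

Our proof works directly with the posterior density. Write $w$ for the prior density times the likelihood ratio, and $Z$ for the integral of $w$. Moving the parameter slightly toward the origin cannot lower $w$ by much. Hence $Z$ is at least $w(\theta)$, up to a controlled factor, *for every $\theta$ and every data set*. We apply this at the point $\theta$ under study and at a point $\theta^*$ that approximates the truth. Up to such factors,

$$\frac{w(\theta)}{Z}\ \lesssim\ \frac{w(\theta)}{\sqrt{w(\theta)\,w(\theta^*)}}=\sqrt{\frac{w(\theta)}{w(\theta^*)}}.$$

The square root of a likelihood ratio has exponentially small expectation away from the truth, and the square root of a normal density is integrable. Integrating over $\theta$ therefore proves both theorems.

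Any of these routes needs a perturbation estimate and an approximation of the truth. In ours, each takes one short lemma, and the calculation above replaces all the remaining machinery.

Several ingredients have precedents:

- Square roots of likelihood ratios or prior masses are used by Barron and Cover (1991), Walker and Hjort (2001) and Walker (2004), and general powers by Zhang (2006).
- Lemma 1 is a crude worst-case bound of the kind that Kakade and Ng (2005) proved for generalized linear models with normal priors.
- Lemma 2 uses the familiar fact that normalized Gaussian kernels are multinomial logit weights; see, for example, Norets (2010). It also adapts Ge and Jiang's device of duplicating an expert. We repeat all the experts cyclically, which keeps the parameters bounded.

The contribution here is the double use of the pointwise bound, which removes the need to discretize the model.

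## 2 Notation and Definitions

### 2.1 Models

The response is $y\in\{0,1\}$, and the predictor $\mathbf x$ is uniform on $\Omega=[0,1]^s$. Joint densities, taken with respect to counting measure times Lebesgue measure, thus coincide with conditional probabilities of $y$.

Let $f_0$ be the true density, $\mu_0(\mathbf x)=f_0(1,\mathbf x)$ its regression function, and $h_0=\ln\{\mu_0/(1-\mu_0)\}$ its log-odds. We assume only that $h_0:\Omega\to\mathbb R$ is continuous. This includes Ge and Jiang's family $\Phi$, in which $h_0$ has bounded continuous derivatives up to order two.

A mixture of $k$ experts has density $f_{k,\theta}(y,\mathbf x)=\sum_{j=1}^k g_jH_j$, where

$$g_j=\frac{e^{u_j+\mathbf v_j^T\mathbf x}}{\sum_{i=1}^k e^{u_i+\mathbf v_i^T\mathbf x}},\qquad H_j=\frac1{1+e^{(1-2y)(\alpha_j+\boldsymbol\beta_j^T\mathbf x)}},$$

with $u_1=0$ and $\mathbf v_1=\mathbf 0$. The vector $\theta$ of free parameters has dimension

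$$d_k=(s+1)(2k-1)\le 2(s+1)k.$$

### 2.2 Bayesian inference

The data $(Y_i,X_i)_{i=1}^n$ are iid from $f_0$, and $E$ denotes expectation over them. The number of experts $K$ has prior probabilities $\lambda_k=P(K=k)$, $k\ge1$. A nonstochastic choice $K=k_n$ is the case $\lambda_{k_n}=1$. Given $K=k$, the prior density of $\theta$ is $\phi_k(\theta)=\prod_{i=1}^{d_k}\phi(\theta_i)$, where $\phi$ is the $N(0,\sigma^2)$ density and $\sigma>0$ is fixed.

Put

$$R_n(k,\theta)=\prod_{i=1}^n\frac{f_{k,\theta}(Y_i,X_i)}{f_0(Y_i,X_i)},\qquad w_n(k,\theta)=\lambda_k\,\phi_k(\theta)\,R_n(k,\theta),\qquad Z_n=\sum_k\int w_n(k,\theta)\,d\theta .$$

Since $0<f_{k,\theta}\le1$ and $f_0>0$, we have $0<Z_n<\infty$. The posterior distribution $\Pi_n$ of $(k,\theta)$ has density $w_n/Z_n$.

The regression estimate $\hat\mu_n(\mathbf x)$ is the posterior mean of $f_{k,\theta}(1,\mathbf x)$. The plug-in classifier is $\hat C_n=I[\hat\mu_n>1/2]$, and the Bayes classifier is $C_o=I[\mu_0>1/2]$.

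### 2.3 Consistency

The Hellinger distance is given by $D_H^2(f,f_0)=\sum_y\int(\sqrt f-\sqrt{f_0})^2\,d\mathbf x$. Write

$$B_\varepsilon=\{(k,\theta):D_H(f_{k,\theta},f_0)>\varepsilon\}.$$

We use Ge and Jiang's three notions of consistency.

**Definition 1** (*R-consistency*). $\int(\hat\mu_n-\mu_0)^2\,d\mathbf x\to0$ in probability.

**Definition 2** (*D-consistency*). $\Pi_n(B_\varepsilon)\to0$ in probability for every $\varepsilon>0$.

**Definition 3** (*C-consistency*). $E\,P\{\hat C_n(X)\ne Y\mid\text{data}\}\to P\{C_o(X)\ne Y\}$, where $(Y,X)$ is a new observation from $f_0$.

The following implications are standard. We include the proof for completeness.

**Proposition 1.** *D-consistency implies R-consistency, which implies C-consistency.*

*Proof.* Let $f$ be a mixture density and $\mu=f(1,\cdot)$. The Cauchy–Schwarz inequality and $\sum_y(\sqrt f+\sqrt{f_0})^2\le4$ give

$$2|\mu-\mu_0|=\sum_y|f-f_0|\le2\Big\{\sum_y(\sqrt f-\sqrt{f_0})^2\Big\}^{1/2}.$$

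Hence $\int(\mu-\mu_0)^2d\mathbf x\le\min\{1,D_H^2(f,f_0)\}$. By Jensen's inequality, $\int(\hat\mu_n-\mu_0)^2d\mathbf x\le\varepsilon^2+\Pi_n(B_\varepsilon)$ for every $\varepsilon>0$. This proves the first implication.

Wherever $\hat C_n\ne C_o$, we have $|\mu_0-1/2|\le|\hat\mu_n-\mu_0|$. Given the data, the excess error of $\hat C_n$ is therefore

$$\int|2\mu_0-1|\,I[\hat C_n\ne C_o]\,d\mathbf x\le2\Big\{\int(\hat\mu_n-\mu_0)^2d\mathbf x\Big\}^{1/2}.$$

Bounded convergence gives the second implication. $\square$

## 3 Results and Conditions

Both theorems refer to the model and the normal priors of Section 2.

**Theorem 1** (*Nonstochastic $K$*). *Let $K=k_n$, where*

*(i) $k_n\to\infty$, and*

*(ii) $k_n/n\to0$.*

*Then D-, R- and C-consistency hold.*

**Theorem 2** (*Random $K$*). *Let $K$ have a prior, not depending on $n$, such that*

*(iii) $\lambda_k>0$ for infinitely many $k$, and*

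*(iv) $\lambda_k^{1/k}\to0$.*

*Then D-, R- and C-consistency hold.*

**Remark 1.** These statements contain Theorems 1 and 2 of Ge and Jiang (2006a). Their first theorem assumes (i) and, eventually, $k_n\le n^a$ for some $a<1$, which implies (ii). Their second assumes that $\lambda_k>0$ for all large $k$, which implies (iii). Its tail condition gives $\lambda_k\le\exp(-k^q)$ for some $q>1$ and all large $k$, which implies (iv).

Condition (iv) also holds when $K-1$ is Poisson. A condition of the same type appears in Section 6.3 of Walker (2004).

The proofs use two lemmas, which are stated in Section 4 and proved in the Appendix.

### 3.1 Proof of Theorem 1

We first establish a finite-sample bound that serves for both theorems.

**Proposition 2.** *For every $\varepsilon>0$ there are constants $M>1$ and $m$, depending only on $\varepsilon,f_0,s,\sigma$, with the following property. For every $n$, every prior $(\lambda_k)$, and every $\ell\ge m$ with $\lambda_\ell>0$,*

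$$E\,\Pi_n(B_\varepsilon)\le e^{-n\varepsilon^2/4}\sum_{k\ge1}M^{k+\ell}\sqrt{\lambda_k/\lambda_\ell}.\tag{1}$$

*Proof.* Set $\delta=\varepsilon^2/6$. Take $c$ from Lemma 1, and $b$ and $m$ from Lemma 2. At an arbitrary point $(k,\theta)$, Lemma 1 says that

$$Z_n\ge c^ke^{-n\delta}\,w_n(k,\theta).\tag{2}$$

Lemma 2 supplies a point $(\ell,\theta^*)$ with $R_n(\ell,\theta^*)\ge e^{-n\delta}$ and $\phi_\ell(\theta^*)\ge b^\ell$. At that point, (2) gives

$$Z_n\ge\lambda_\ell\,(bc)^\ell e^{-2n\delta}.\tag{3}$$

Thus $Z_n$ is at least the geometric mean of the right sides of (2) and (3). Since $3\delta/2=\varepsilon^2/4$, the posterior density satisfies

$$\frac{w_n(k,\theta)}{Z_n}\le e^{n\varepsilon^2/4}\left\{\frac{\lambda_k\,\phi_k(\theta)\,R_n(k,\theta)}{\lambda_\ell\,c^k\,(bc)^\ell}\right\}^{1/2}.\tag{4}$$

On the right, only $R_n$ depends on the data. For $(k,\theta)\in B_\varepsilon$, independence gives

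$$E\sqrt{R_n(k,\theta)}=\Big(\sum_y\int\sqrt{f_{k,\theta}f_0}\,d\mathbf x\Big)^n=\Big(1-\tfrac12D_H^2(f_{k,\theta},f_0)\Big)^n\le e^{-n\varepsilon^2/2}.$$

Take expectations in (4) and integrate over $B_\varepsilon$. By Tonelli's theorem and $\int\sqrt{\phi}=(8\pi\sigma^2)^{1/4}$,

$$E\,\Pi_n(B_\varepsilon)\le e^{-n\varepsilon^2/4}\sum_{k\ge1}\frac{(8\pi\sigma^2)^{d_k/4}}{c^{k/2}(bc)^{\ell/2}}\sqrt{\lambda_k/\lambda_\ell}.$$

Since $d_k\le2(s+1)k$, the fraction is at most $M^{k+\ell}$ for a suitable $M>1$. $\square$

To prove Theorem 1, take $\lambda_{k_n}=1$ and $\ell=k_n$, which (i) permits for large $n$. Then (1) and (ii) give

$$E\,\Pi_n(B_\varepsilon)\le M^{2k_n}e^{-n\varepsilon^2/4}\to0.$$

Markov's inequality gives D-consistency, and Proposition 1 gives the other two conclusions. $\square$

### 3.2 Proof of Theorem 2

By (iii), we can fix $\ell\ge m$ with $\lambda_\ell>0$. The series in (1) then does not depend on $n$, and it converges by (iv) and the root test. Hence $E\,\Pi_n(B_\varepsilon)=O(e^{-n\varepsilon^2/4})$. Markov's inequality and Proposition 1 complete the proof. $\square$

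**Remark 2** (*Geometric priors*). Condition (iv) can be weakened to $P(K\ge k)\le e^{-ak}$ for some $a>0$ and all large $k$. This extension is not needed for Ge and Jiang's theorems.

To prove it, choose $\eta>0$ with $\eta\ln M<\varepsilon^2/4$. Keep $\ell$ fixed as above and integrate (4) only over the part of $B_\varepsilon$ with $k\le\eta n$. This gives

$$E\,\Pi_n(B_\varepsilon\cap\{K\le\eta n\})=O\big(nM^{\eta n}e^{-n\varepsilon^2/4}\big)\to0.$$

For the other part, use the standard tail argument found in Barron, Schervish and Wasserman (1999). Apply (3) with $\delta=a\eta/4$, its corresponding constants, and a new fixed $\ell$. Since $ER_n=1$,

$$E\,\Pi_n(K>\eta n)=O\big(e^{a\eta n/2}\,P(K>\eta n)\big)=O(e^{-a\eta n/2}).$$

## 4 Lemmas Used for Proving the Theorems

**Lemma 1** (*Marginal likelihood*). *For every $\delta>0$ there is $c>0$, depending only on $\delta,s,\sigma$, such that*

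$$Z_n\ge c^ke^{-n\delta}\,w_n(k,\theta)$$

*for all $n$, $k$, $\theta$, all priors $(\lambda_k)$ and all data sets.*

**Lemma 2** (*Approximation*). *For every $\delta>0$ there are $b>0$ and $m$, depending only on $\delta,f_0,s,\sigma$, such that for each $\ell\ge m$ some nonrandom $\theta^*\in\mathbb R^{d_\ell}$ satisfies*

$$f_{\ell,\theta^*}\ge e^{-\delta}f_0\ \text{ on }\{0,1\}\times\Omega,\qquad\phi_\ell(\theta^*)\ge b^\ell .$$

Both statements are deterministic.

## 5 Conclusions

Consistency with a growing number of experts and consistency with a random number of experts are two cases of inequality (1). In both cases $E\,\Pi_n(B_\varepsilon)$ is summable in $n$, so D- and R-consistency also hold almost surely. By Remarks 1 and 2, Poisson and geometric priors do not need the contraction that Ge and Jiang used to thin their tails.

Inequality (1) also covers the priors depending on $n$ that Ge and Jiang suggest in their conclusions. For a uniform prior on $\{1,\dots,k_n\}$, it gives the bound $k_nM^{k_n+m}e^{-n\varepsilon^2/4}$, which tends to zero under (i) and (ii). Truncating a prior from Theorem 2 at a level tending to infinity only removes terms from the series, because the surviving ratios $\lambda_k/\lambda_\ell$ are unchanged.

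We have not tracked how $M$ and $m$ depend on $\varepsilon$, and we make no claim about rates for shrinking neighborhoods.

## Appendix: Proofs of the Lemmas

**Proof of Lemma 1.** Put $\rho=\delta/\{3(s+1)\}$. Let $Q$ be the cube of side $\rho$ that has a corner at $\theta$ and extends toward the origin. Its $i$th side is $[\theta_i-\rho,\theta_i]$ if $\theta_i\ge0$, and $[\theta_i,\theta_i+\rho]$ otherwise.

Replace $\theta$ by any $\theta'\in Q$. Each of the functions $u_j+\mathbf v_j^T\mathbf x$ and $\alpha_j+\boldsymbol\beta_j^T\mathbf x$ changes by at most $(s+1)\rho=\delta/3$ on $\Omega$. So $g_j$ is multiplied by at least $e^{-2\delta/3}$, and $H_j$ by at least $e^{-\delta/3}$. Summing over $j$ gives $f_{k,\theta'}\ge e^{-\delta}f_{k,\theta}$, and hence

$$R_n(k,\theta')\ge e^{-n\delta}R_n(k,\theta).$$

Also $|\theta_i'|\le\max\{|\theta_i|,\rho\}$, so $\phi(\theta_i')\ge e^{-\rho^2/(2\sigma^2)}\phi(\theta_i)$. Since $Q$ has volume $\rho^{d_k}$,

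$$Z_n\ge\int_Qw_n(k,\theta')\,d\theta'\ge\big(\rho\,e^{-\rho^2/(2\sigma^2)}\big)^{d_k}e^{-n\delta}\,w_n(k,\theta).$$

Take $c=\min\{1,\rho\,e^{-\rho^2/(2\sigma^2)}\}^{2(s+1)}$. $\square$

**Proof of Lemma 2.** Let $|\cdot|$ denote the Euclidean norm. Both functions $\ln f_0(y,\cdot)$ are uniformly continuous on $\Omega$. So there is $r>0$ such that, for $y=0,1$,

$$f_0(y,\mathbf z)\ge e^{-\delta/2}f_0(y,\mathbf x)\quad\text{whenever }|\mathbf x-\mathbf z|\le2r.\tag{5}$$

Choose $\mathbf z_1,\dots,\mathbf z_m\in\Omega$ so that every point of $\Omega$ is within distance $r$ of one of them. Continue the list periodically by $\mathbf z_{j+m}=\mathbf z_j$. Choose $t>0$ with $2me^{-3tr^2}\le1-e^{-\delta/2}$.

For $\ell\ge m$, define $\theta^*$ by

$$\alpha_j=h_0(\mathbf z_j),\quad\boldsymbol\beta_j=\mathbf 0,\quad u_j=t(|\mathbf z_1|^2-|\mathbf z_j|^2),\quad\mathbf v_j=2t(\mathbf z_j-\mathbf z_1),\qquad j=1,\dots,\ell.$$

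Then $u_1=0$ and $\mathbf v_1=\mathbf 0$, as required. Moreover $u_j+\mathbf v_j^T\mathbf x=t|\mathbf x-\mathbf z_1|^2-t|\mathbf x-\mathbf z_j|^2$, so

$$g_j=\frac{e^{-t|\mathbf x-\mathbf z_j|^2}}{\sum_{i=1}^\ell e^{-t|\mathbf x-\mathbf z_i|^2}},\qquad H_j=f_0(y,\mathbf z_j).$$

Fix $\mathbf x$. At least $\lfloor\ell/m\rfloor\ge\ell/(2m)$ indices $j\le\ell$ have $|\mathbf x-\mathbf z_j|\le r$. The experts with $|\mathbf x-\mathbf z_j|>2r$ therefore have total weight at most

$$\frac{\ell\,e^{-4tr^2}}{\{\ell/(2m)\}\,e^{-tr^2}}=2me^{-3tr^2}\le1-e^{-\delta/2}.$$

The remaining experts have total weight at least $e^{-\delta/2}$, and by (5) each has $H_j\ge e^{-\delta/2}f_0(y,\mathbf x)$. Hence $f_{\ell,\theta^*}\ge e^{-\delta}f_0$.

By periodicity, the coordinates of $\theta^*$ are bounded in absolute value by a constant $L$ that does not depend on $\ell$. Thus $\phi_\ell(\theta^*)\ge\phi(L)^{d_\ell}\ge b^\ell$, with $b=\min\{1,\phi(L)\}^{2(s+1)}$. $\square$
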